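# Data Triage by Voting: The Minimax Error of Learning a Sub-Sampling Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based compressive MRI selects $n$ out of $p$ Fourier coefficients using $m$ training signals, and reconstructs linearly. Li and Cevher showed that empirical risk minimization (ERM) has excess error $O(\sqrt{n\log(ep/n)/m})$, and arguments from principal component analysis remove the logarithm. In this paper, we identify the best possible guarantee. Let each training signal vote for one frequency, drawn according to its energy, and keep the $n$ frequencies with the most votes. This rule is exactly minimax for all $m,n,p$ and all confidence levels. We compute its asymptotic error, and that of ERM, with exact constants. At low sampling rates and fixed confidence, the two are approximately $0.276\sqrt{n/m}$ and $0.386\sqrt{n/m}$. ERM is asymptotically minimax precisely for sampling rates in an explicit interval, approximately $[0.396,0.604]$.

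## 1. Introduction

The learning-based approach to compressive sampling replaces a signal model by training data. With a linear decoder, a good sub-sampling pattern is one that retains much of the signal energy. Li and Cevher [1] proposed keeping the $n$ frequencies with the largest empirical energy. They proved that, with probability at least $1-\beta$, the expected normalized error of this pattern exceeds that of the best pattern by at most
$$
\sqrt{\frac2m\Big[\log\binom pn+\log\frac2\beta\Big]}. \tag{1}
$$

This guarantee leaves two questions open:

1. How large is the worst-case excess error of ERM?
2. Can another use of the training signals do better, and which use is best?

We answer both in the model of [1], with no assumption on the signal distribution. Our contributions are as follows.

1. We give a voting rule that is *exactly minimax* at every sample size. Its computational cost has the same order as that of ERM.
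2. We determine the minimax excess error up to a factor $1+o(1)$, whether $\log(1/\beta)$ is much smaller than, comparable to, or much larger than $n$.
3. We determine the exact leading constant for ERM at fixed confidence, which gives the sharp form of (1).
4. We show that ERM is strictly suboptimal at sampling rates below about $39.6\%$. At low rates, its worst-case guarantee requires almost twice as many training signals as voting.

## 2. Review of Existing Approaches

Three lines of work are closest to ours.

1. *Learning-based sub-sampling.* Baldassarre et al. [2] treat a constrained family $\mathcal A$ of patterns, and Gözcü et al. [3] allow non-linear decoders. Their bounds scale as $\sqrt{\log|\mathcal A|/m}$, which has the order of (1) in our setting.
2. *Principal component analysis (PCA).* Dimension-free bounds of order $\sqrt{n/m}$ are known for learning a rank-$n$ projection [4, 5], [6, Proposition 2.2]. The argument also applies to coordinate projections, and gives the best prior guarantee we know for our problem. We record it as Proposition 4.1 and do not claim it as new. Our proofs also use the idea of centering the excess error at a free level, as in [6, Lemma 2.6].
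3. *Ranking and selection.* The optimality of choosing the largest observations in symmetric parametric models is due to Bahadur and Goodman [7], Lehmann [8] and Eaton [9]. Randomly rounding bounded outcomes to obtain minimax rules appears in Schlag [10] and Stoye [11]. Theorem 4.2 combines these two ideas. It is also known that unequal variances can make the largest observation a poor choice [12, 13]. Least favorable configurations for multinomial and binomial selection have been studied for the probability of an entirely correct selection [14, 15].

These works do not determine the worst-case loss of energy when the number of selected frequencies grows, the coordinates are dependent, and the spectrum is arbitrary. That is the content of Theorems 4.3 and 4.4.

## 3. Data Triage by Voting

Let $\mathcal F$ be the unitary Fourier matrix and $1\le n<p$. The unknown signal $x^\natural$ and the training signals $x_1,\dots,x_m$ are independent draws from an unknown distribution $\mathbb P$ on $\mathbb C^p\setminus\{0\}$. A *pattern* is a set $\Omega\subset\{1,\dots,p\}$ of size $n$, and $P_\Omega$ keeps the entries indexed by $\Omega$. The decoder is $\hat x_\Omega=\mathcal F^HP_\Omega^TP_\Omega\mathcal Fx^\natural$.

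Define the normalized spectrum and its mean by
$$
w_j(x):=\frac{|(\mathcal Fx)_j|^2}{\|x\|_2^2},\qquad \mu:=\mathbb E\,w(x).
$$
Both are probability vectors, and every probability vector is the spectrum of some signal. For any vector $v$, write $v(A):=\sum_{j\in A}v_j$. Parseval's identity gives
$$
\mathbb E\frac{\|\hat x_\Omega-x^\natural\|_2^2}{\|x^\natural\|_2^2}=1-\varepsilon_{\mathbb P}+\Delta(\Omega),\qquad \Delta(\Omega):=\varepsilon_{\mathbb P}-\mu(\Omega),
$$
where $\varepsilon_{\mathbb P}:=\max_\Omega\mu(\Omega)$. Fix a maximizer $\Omega_{\rm opt}$.

The ERM pattern $\Omega_m$ of [1] indexes the $n$ largest entries of $\sum_iw(x_i)$, with ties broken in any way. We propose the following alternative:

1. Independently for each $i$, draw a vote $V_i\in\{1,\dots,p\}$ from the distribution $w(x_i)$.
2. Count the votes $N_j:=|\{i:V_i=j\}|$.
3. Let $\Omega_{\rm vote}$ index the $n$ largest counts, with ties broken uniformly at random.

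**On computing $\Omega_{\rm vote}$:** The cost is $O(mp\log p)$, dominated by the Fourier transforms. Randomness is used only in training, and the pattern is then fixed for all future signals.

## 4. Performance Analysis

A *rule* $\hat\Omega$ is any map, possibly randomized, from training signals to patterns. The best bound that can replace (1) for this rule is
$$
\varepsilon(\hat\Omega):=\inf\Big\{\varepsilon\ge0:\ \sup_{\mathbb P}\Pr\big(\Delta(\hat\Omega)>\varepsilon\big)\le\beta\Big\}.
$$
We study $\varepsilon_{\rm erm}:=\varepsilon(\Omega_m)$ and the minimax error $\varepsilon_*:=\inf_{\hat\Omega}\varepsilon(\hat\Omega)$. The PCA argument supplies the baseline.

**Proposition 4.1.** *For all $m,n,p$ and $\beta\in(0,1)$,*
$$
\varepsilon_*\le\varepsilon_{\rm erm}\le\sqrt{\frac{n(1-n/p)}m}+\sqrt{\frac{2\log(1/\beta)}m}.
$$

Voting is optimal even among rules that know the entries of $\mu$ up to their order. Let $\mathcal P_\mu$ be the set of distributions whose mean spectrum is a permutation of $\mu$.

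**Theorem 4.2.** *The law of $\Delta(\Omega_{\rm vote})$ is the same for all $\mathbb P\in\mathcal P_\mu$. For every rule $\hat\Omega$ and every non-decreasing $h:[0,1]\to\mathbb R$,*
$$
\sup_{\mathbb P\in\mathcal P_\mu}\mathbb E\,h(\Delta(\hat\Omega))\ \ge\ \mathbb E\,h(\Delta(\Omega_{\rm vote})).
$$
*In particular, $\varepsilon(\Omega_{\rm vote})=\varepsilon_*$ for all $m,n,p,\beta$.*

To evaluate $\varepsilon_*$ and $\varepsilon_{\rm erm}$, let $Q$ be the standard normal tail function. For $\theta\in\mathbb R$ and $\gamma>0$, define
$$
G_0(\theta):=\max_{z\in\mathbb R}\,(z+\theta)Q(z),\qquad H(\theta):=\max\{G_0(\theta),\theta\},
$$
$$
G_\gamma(\theta):=\max_{z\in\mathbb R}\frac1\gamma\log\Big[1+\big(e^{\gamma(z+\theta)}-1\big)Q(z)\Big].
$$
For any of these functions $\Gamma$, put
$$
v_\Gamma(\rho):=\inf_{\theta\in\mathbb R}\big\{\rho\,\Gamma(\theta)+(1-\rho)\Gamma(-\theta)\big\}.
$$
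With suprema over $\rho\in(0,1]$ satisfying $\rho\ge\alpha$, define
$$
c_*(\alpha,b):=\sup_\rho\frac1{\sqrt\rho}\inf_{\gamma>0}\Big\{v_{G_\gamma}(\rho)+\frac{\rho b}\gamma\Big\},\qquad
c_{\rm erm}(\alpha):=\sup_\rho\frac{v_H(\rho)}{\sqrt\rho}.
$$
For $b=0$, the first expression simplifies to $c_*(\alpha,0)=\sup_\rho v_{G_0}(\rho)/\sqrt\rho$; see Section 7.1.

**Theorem 4.3.** *Consider any sequence of parameters $(m,n,p,\beta)$ with $\beta\le1/2$.*

*(i) If $n\to\infty$, $m/n\to\infty$, $n/p\to\alpha\in[0,1)$ and $\log(1/\beta)/n\to b\in[0,\infty)$, then*
$$
\varepsilon_*=\big(c_*(\alpha,b)+o(1)\big)\sqrt{n/m}.
$$

*(ii) If in addition $b=0$, for example if $\beta$ is fixed, then*
$$
\varepsilon_{\rm erm}=\big(c_{\rm erm}(\alpha)+o(1)\big)\sqrt{n/m}.
$$

*(iii) If instead $n\le p/2$, $\log(1/\beta)/n\to\infty$ and $m/\log(1/\beta)\to\infty$, then both $\varepsilon_*$ and $\varepsilon_{\rm erm}$ equal $(1+o(1))\sqrt{2\log(1/\beta)/m}$.*

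To compare the constants, let
$$
\theta_0:=\max_z\frac{zQ(z)}{1-Q(z)}\approx0.227,\qquad
\alpha_0:=\frac{G_0'(-\theta_0)}{G_0'(\theta_0)+G_0'(-\theta_0)}\approx0.396 .
$$

**Theorem 4.4.** *We have $c_{\rm erm}(\alpha)=c_*(\alpha,0)$ for $\alpha\in[\alpha_0,1-\alpha_0]$, and $c_{\rm erm}(\alpha)>c_*(\alpha,0)$ for every other $\alpha\in[0,1)$.*

Theorem 4.3 also settles the order of the error at every sample size.

**Corollary 4.5.** *There are absolute constants $\kappa,\beta_0>0$ such that, for all $m$, all $n\le p/2$ and all $\beta\le\beta_0$,*
$$
\kappa\,\bar\varepsilon\le\varepsilon_*\le\varepsilon_{\rm erm}\le\sqrt3\,\bar\varepsilon,\qquad
\bar\varepsilon:=\min\Big\{1,\sqrt{\frac{n+\log(1/\beta)}m}\Big\}.
$$

## 5. Numerical Results

The table gives approximate values of the coefficient of $\sqrt{n/m}$ at fixed confidence. The first three sampling rates are those used in [1]. The entries are evaluations of the formulas above, not MRI experiments, and no proof depends on them.

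| Sampling rate $\alpha$ | 6.25% | 12.5% | 25% | 50% |
|---|---|---|---|---|
| Bound (1) | 2.735 | 2.455 | 2.121 | 1.665 |
| PCA argument (Proposition 4.1) | 0.968 | 0.935 | 0.866 | 0.707 |
| ERM, $c_{\rm erm}(\alpha)$ | 0.386 | 0.377 | 0.299 | 0.240 |
| Voting, $c_*(\alpha,0)$ | 0.276 | 0.276 | 0.276 | 0.240 |

The number of training signals needed for a given small error scales with the square of the coefficient. At the rate $6.25\%$, ERM therefore needs about $1.96$ times as many as voting in the worst case.

## 6. Discussions

It may seem surprising that adding noise helps. At low sampling rates, ERM does worst when the good frequencies have nearly constant empirical energy, while many slightly worse frequencies fluctuate. The luckiest of the latter then displace almost all the good ones. Voting gives frequencies of similar mean energy similar variance, which removes this bias.

Our optimality statements concern the worst case, and ERM can be much better on a particular ensemble. The two rules can be combined: hold out $\lceil m/\sqrt n\rceil$ signals, train both rules on the rest, and keep the pattern that does better on the held-out signals. In the setting of Theorem 4.3(i) with fixed $\beta$, Hoeffding's inequality shows that this loses only $o(\sqrt{n/m})$ relative to the better pattern.

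The explicit constants require $m\gg n$. For $m=O(n)$, we have the optimal rule and, in the range of Corollary 4.5, the order of its error. We have not determined the constant of ERM for $0<b<\infty$.

## 7. Proofs

### 7.1 Notation and tools

The votes are independent with law $\mu$, and voting is ERM applied to the spectra $e_{V_i}$, where $e_j$ is the $j$-th standard basis vector. The following notation therefore covers both rules. Let $\hat\Omega$ be the selected pattern, and put
$$
\lambda:=\frac mn,\qquad Y:=\frac1{\sqrt\lambda}\sum_{i=1}^mw(x_i),\qquad s:=n\mu,\qquad y:=\mathbb EY=\sqrt\lambda\,s,\qquad \xi:=Y-y .
$$
The rescaled error is
$$
L:=\sqrt\lambda\,\Delta(\hat\Omega)=\frac{y(\Omega_{\rm opt})-y(\hat\Omega)}n .
$$
Since $0\le w_l\le1$,
$$
\sum_ls_l=n,\qquad \mathbb E\xi_l^2\le s_l,\qquad \mathbb E\xi_l^4\le s_l/\lambda+3s_l^2. \tag{2}
$$

**Concentration.** Changing one signal moves $Y$ by at most $2/\sqrt\lambda$ in $\ell_1$. If $F$ is $\Lambda$-Lipschitz in $\ell_1$, the bounded differences inequality [16] gives
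$$
\Pr\big(F(Y)>\mathbb EF(Y)+\Lambda\sqrt{2nu}\big)\le e^{-u}. \tag{3}
$$

We also use the following consequence of Bousquet's inequality [17]. Let $T=\max_f\sum_if(X_i)$, where the $X_i$ are i.i.d. and $f$ ranges over finitely many centered functions with $|f|\le B$ and $\sum_i\operatorname{Var}f(X_i)\le\Sigma$. Then $T\le2\mathbb ET+\sqrt{2\Sigma u}+\frac43Bu$ with probability at least $1-e^{-u}$.

Apply this to the functions $\lambda^{-1/2}\sum_{l\in J}\pm(w_l-\mu_l)$, noting that $(\sum_{l\in J}\pm w_l)^2\le w(J)$. If $T=\max_J\sum_{l\in J}|\xi_l|$ over a family of sets with $s(J)\le\Sigma$, we obtain
$$
\Pr\big(T>2\mathbb ET+\sqrt{2\Sigma u}+3u/\sqrt\lambda\big)\le e^{-u}. \tag{4}
$$

**The functions $G_\gamma$.** On $z>-\theta$, both $(z+\theta)Q(z)$ and $(e^{\gamma(z+\theta)}-1)Q(z)$ are strictly log-concave and vanish at the two ends. Hence, for $\gamma\ge0$, the value $G_\gamma(\theta)$ is positive and has a unique maximizer $z_\gamma(\theta)>-\theta$. The decay of $Q$ makes these maximizers locally bounded. So $G_\gamma(\theta)$ is jointly continuous for $\gamma\ge0$, and the envelope theorem gives its derivatives in $\theta$ and in $\gamma>0$.

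Moreover, $G_\gamma(\theta)$ is increasing in $\theta$, is at least $\theta/2$, and tends to $0$ as $\theta\to-\infty$. It is non-decreasing in $\gamma$, being a maximum of expressions of the form $\gamma^{-1}\log\mathbb Ee^{\gamma X}$. This proves the simplified formula for $c_*(\alpha,0)$. It also shows that $\rho=1$ contributes $0$ to the suprema defining the constants.

Finally, $z_0(\theta)$ solves $\theta=Q(z)/\phi(z)-z$, where $\phi$ is the normal density. The right-hand side is a decreasing bijection of $\mathbb R$. Thus $G_0'(\theta)=Q(z_0(\theta))$ increases strictly from $0$ to $1$.

### 7.2 Proof of Proposition 4.1

Since $Y(\hat\Omega)\ge Y(\Omega_{\rm opt})$, we have $nL\le\max_\Omega\xi(\Omega)-\xi(\Omega_{\rm opt})$. The right-hand side is $1$-Lipschitz in $Y$. The entries of $\xi$ sum to zero, so $\xi(\Omega)=\langle\mathbf 1_\Omega-\frac np\mathbf 1,\xi\rangle$. By Cauchy–Schwarz and (2),
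$$
\mathbb E\max_\Omega\xi(\Omega)\le n\sqrt{1-n/p}. \tag{5}
$$
Now apply (3) with $u=\log(1/\beta)$. ∎

### 7.3 Proof of Theorem 4.2

The law of the votes depends only on the mean spectrum, and the rule treats all indices symmetrically. This proves the first claim.

Draw a permutation $\pi$ uniformly, and let $\mathbb P_\pi\in\mathcal P_\mu$ give probability $\mu_{\pi(l)}$ to the signal $\mathcal F^He_l$. Under $\mathbb P_\pi$, observing the signals is the same as observing the votes. The posterior risk of a pattern is proportional to $\sum_\pi\mathcal L_\pi h_\pi(\Omega)$, where, with $0^0=1$,
$$
\mathcal L_\pi:=\prod_l\mu_{\pi(l)}^{N_l},\qquad h_\pi(\Omega):=h\Big(\varepsilon_{\mathbb P}-\sum_{l\in\Omega}\mu_{\pi(l)}\Big).
$$

Suppose that $k\in\Omega$, $j\notin\Omega$ and $N_j\ge N_k$. Let $\Omega'$ be obtained by replacing $k$ with $j$. Group the permutations into pairs $\pi$ and $\pi'=\pi\circ(j\,k)$, labeled so that $\mu_{\pi(j)}\ge\mu_{\pi(k)}$. Each pair contributes
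$$
(\mathcal L_\pi-\mathcal L_{\pi'})\big(h_\pi(\Omega)-h_\pi(\Omega')\big)
$$
to the risk of $\Omega$ minus that of $\Omega'$. Both factors are non-negative.

Such exchanges turn any pattern into any prescribed set of $n$ largest counts. Hence voting minimizes the Bayes risk. Its risk is constant on $\mathcal P_\mu$, which proves the inequality. Taking $h=\mathbf 1_{(\varepsilon,\infty)}$ and the supremum over $\mu$ gives the last claim. ∎

One competing rule uses only some of the votes. Comparing with it yields:

**(M)** For fixed $\mu$, the quantity $\mathbb E\,h(\Delta(\Omega_{\rm vote}))$ is non-increasing in $m$.

### 7.4 Proof of the upper bounds in Theorem 4.3(i) and (ii)

Let $c$ be the constant claimed for the rule under consideration, and fix $\zeta>0$. We show that every sequence of distributions has a subsequence along which $\Pr(L>c+\zeta)\le\beta$ eventually. This suffices, by contradiction.

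Let $t$ be the $n$-th largest entry of $y$. By (2), $t/\sqrt\lambda\le1$, so we may assume $t/\sqrt\lambda\to\sigma^2$ with $\sigma\in[0,1]$.

Match the indices $j\in\Omega_{\rm opt}\setminus\hat\Omega$ bijectively with the indices $k\in\hat\Omega\setminus\Omega_{\rm opt}$. Then $nL$ is the sum of $y_j-y_k$ over the pairs, and each pair satisfies
$$
y_k\le t\le y_j,\qquad Y_j\le Y_k,\qquad y_j-y_k\le|\xi_j|+|\xi_k|. \tag{6}
$$

**Step 1: Removing exceptional pairs.** Put $K:=b+1$ and $C:=3+2\sqrt K$. Fix $\delta>0$ with $\delta+2C\sqrt\delta\le\zeta/2$.

Call $l$ *heavy* if $s_l>2$, and *light* otherwise. Heavy indices belong to $\Omega_{\rm opt}$. Since $\sum_lY_l=n\sqrt\lambda$, an unselected heavy index has $Y_j\le\sqrt\lambda\le y_j/2$. For a fixed set $A$ of heavy indices with $y(A)\ge\delta n$, the multiplicative Chernoff bound gives
$$
\Pr\big(Y(A)\le y(A)/2\big)\le e^{-\delta n\sqrt\lambda/8}.
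$$
There are at most $2^n$ such sets. So, for large $n$, pairs with a heavy index contribute at most $\delta n$, except with probability $e^{-Kn}$.

Let $T$ be the maximum of $\sum_{l\in J}|\xi_l|$ over sets $J$ of at most $\delta n$ light indices. By (2), $\mathbb ET\le\sqrt\delta\,n$. By (4) with $\Sigma=2\delta n$, for large $n$ we have $T\le C\sqrt\delta\,n$ except with probability $e^{-Kn}$. On this event, fewer than $\lfloor\delta n\rfloor$ light indices have $|\xi_l|>R:=2C/\sqrt\delta$. By (6), the light pairs containing such an index contribute at most $2T$.

The pairs removed so far contribute at most $\zeta n/2$. Call the remaining pairs *regular*. By (6), their members lie in the deterministic set
$$
I:=\{l:|y_l-t|\le2R\},
$$
on which $s_l\to\sigma^2$ uniformly.

**Step 2: The case $\sigma=0$.** Let $T'$ be the maximum of $\sum_{l\in J}|\xi_l|$ over $J\subset I$ with $|J|\le2n$. Hölder's inequality and (2) give
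$$
\mathbb ET'\le(2n)^{3/4}\Big[n\big(1/\lambda+3\max_{l\in I}s_l\big)\Big]^{1/4}=o(n).
$$
By (4) with $\Sigma=o(n)$, the regular pairs contribute $o(n)$, except with probability $e^{-Kn}$. Since $3e^{-Kn}\le\beta$ eventually, this case is complete.

**Step 3: Reduction to a fixed threshold.** Now let $\sigma>0$, and put $\rho:=\max\{\alpha,\sigma^2\}$ and $r:=1/\rho-1$. Every index of $I\cup\Omega_{\rm opt}$ has $s_l\ge\sigma^2-o(1)$, and there are at most $p$ indices. Hence (2) gives
$$
|I\cap\Omega_{\rm opt}|\le n,\qquad |I\setminus\Omega_{\rm opt}|\le(r+o(1))n. \tag{7}
$$

Fix $\theta\in\mathbb R$ and $\eta>0$. Let $\psi$ equal $1$ on $(-\infty,\eta]$, equal $0$ on $[2\eta,\infty)$, and be linear in between. Let $\chi_l=1$ for $l\in\Omega_{\rm opt}$ and $\chi_l=-1$ otherwise. Define
$$
F_\tau(Y):=\sum_{l\in I}\big(\chi_l(y_l-\tau+\sigma\theta)\big)_+\,\psi\big(\chi_l(Y_l-\tau)\big)
$$
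for $\tau=t+i\eta$, where $i$ is an integer with $|i|\le\lceil R/\eta\rceil$. The number of these functions and their Lipschitz constants are bounded independently of $n$.

If a regular pair exists, then by (6) the $n$-th largest entry of $Y$ lies in $[t-R,t+R]$. Choose a grid point $\tau$ within $\eta$ of that entry. The factor $\psi$ then equals $1$ for both members of every regular pair. Since
$$
y_j-y_k=(y_j-\tau+\sigma\theta)-(y_k-\tau+\sigma\theta),
$$
the regular pairs contribute at most $\max_\tau F_\tau(Y)$.

Consider any sequence of summands of the functions $F_\tau$. Along a subsequence, $\chi_l=\chi$ is constant, $\chi_l(y_l-\tau)\to d$, and $\operatorname{Var}\xi_l\to\varsigma^2$ with $0\le\varsigma\le\sigma$. The variable $\xi_l$ is a sum of independent centered terms bounded by $\lambda^{-1/2}\to0$. By Lindeberg's theorem, or Chebyshev's inequality if $\varsigma=0$, the summand converges in law to
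$$
(d+\sigma\chi\theta)_+\,\psi(d-\varsigma Z)\ \le\ 2\eta+\sigma(z+\chi\theta)_+\mathbf 1\{\varsigma Z\ge\sigma z\}, \tag{8}
$$
where $Z$ is standard normal and $z:=(d-2\eta)/\sigma$. The summands are uniformly bounded. Therefore a bound on the mean or an exponential moment of all limits (8) holds for all summands, up to a uniform $o(1)$.

**Step 4: ERM.** If $z>0$, the event in (8) has probability at most $Q(z)$. If $z\le0$, then $(z+\chi\theta)_+\le(\chi\theta)_+$. In either case, the mean of (8) is at most $2\eta+\sigma H(\chi\theta)$. By (7) and (3),
$$
\frac1n\max_\tau F_\tau(Y)\le\sigma\big[H(\theta)+rH(-\theta)\big]+\frac{3\eta}\rho,
$$
except with probability exponentially small in $n$.

Since $\sigma\le\sqrt\rho$, we can choose $\theta$ and then $\eta$ so that the right-hand side is at most $v_H(\rho)/\sqrt\rho+\zeta/2$. As $\beta=e^{-o(n)}$, the total failure probability is eventually below $\beta$. This proves the upper bound in (ii).

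**Step 5: Voting.** Extend the votes to an infinite i.i.d. sequence. Let $M$ be an independent Poisson variable with mean $m$, and let $Y'$ be the count vector of the first $M$ votes, divided by $\sqrt\lambda$.

The entries of $Y'$ are independent, with means $y_l$ and variances $s_l$, and they are asymptotically normal for $l\in I$. Thus (8) applies to $F_\tau(Y')$ with $\varsigma=\sigma$. For fixed $\gamma>0$, independence and (7) give
$$
\log\mathbb E\,e^{\gamma F_\tau(Y')/\sigma}\le\gamma n\Big[G_\gamma(\theta)+rG_\gamma(-\theta)+\frac{2\eta}{\sigma\rho}+o(1)\Big].
$$

The event $|M-m|\le2\sqrt m$ has probability at least $3/4$ and is independent of $Y$. On this event $\|Y-Y'\|_1\le2\sqrt n$. Hence, for every $x$,
$$
\Pr(F_\tau(Y)>x)\le\tfrac43\Pr\big(F_\tau(Y')>x-O(\sqrt n)\big).
$$
Markov's inequality and a union bound over the grid now give
$$
\frac1n\max_\tau F_\tau(Y)\le\sigma\Big[G_\gamma(\theta)+rG_\gamma(-\theta)+\frac{b+\eta}\gamma\Big]+\frac{3\eta}\rho,
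$$
except with probability $O(e^{-(b+\eta)n})$.

Using $\sigma\le\sqrt\rho$, choose $\gamma,\theta$ and then $\eta$ so that the right-hand side is at most $c_*(\alpha,b)+\zeta/2$. The total failure probability is eventually below $\beta=e^{-(b+o(1))n}$. ∎

### 7.5 Proof of the lower bounds in Theorem 4.3(i) and (ii)

Fix $\rho\in(0,1)$ with $\rho\ge\alpha$, and put
$$
\sigma:=\sqrt\rho,\qquad r:=1/\rho-1,\qquad n':=\min\{p,\lfloor n/\rho\rfloor\}-n.
$$
Then $n'/n\to r$. It suffices to prove each lower bound with the supremum over $\rho$ replaced by this value.

**All rules.** By Theorem 4.2, we need only consider voting. Define
$$
W(b):=\inf_{\gamma>0,\ \theta}\big\{G_\gamma(\theta)+rG_\gamma(-\theta)+b/\gamma\big\}.
$$
We must show that $\liminf\sqrt\lambda\,\varepsilon_*\ge\sigma W(b)$.

First let $b>0$, and fix $b'\in(0,b)$. The objective defining $W(b')$ is at least
$$
\min\{1,r\}\max\{|\theta|/2,G_\gamma(0)\}+b'/\gamma.
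$$
Also $G_\gamma(0)\ge z+\gamma^{-1}\log Q(z)$ for every $z$, so $G_\gamma(0)\to\infty$ as $\gamma\to\infty$. The infimum is therefore attained at some $(\gamma,\theta)$. Put
$$
a:=z_\gamma(\theta),\qquad q:=Q(a)\,e^{\gamma(a+\theta-G_\gamma(\theta))}\in(0,1),\qquad D:=\operatorname{kl}(q,Q(a)),
$$
where $\operatorname{kl}$ is the Bernoulli relative entropy. Define $a',q',D'$ in the same way from $-\theta$. Direct calculation and the envelope theorem give
$$
G_\gamma(\theta)=q(a+\theta)-D/\gamma,\qquad \partial_\theta G_\gamma(\theta)=q,\qquad \partial_\gamma G_\gamma(\theta)=D/\gamma^2.
$$
The first-order conditions thus yield
$$
q=rq',\qquad D+rD'=b',\qquad W(b')=q(a+a'). \tag{9}
$$
If $b=0$, take $b'=0$, let $\theta$ minimize $G_0(\theta)+rG_0(-\theta)$, and set $a=z_0(\theta)$, $a'=z_0(-\theta)$, $q=Q(a)$ and $q'=Q(a')$. Then (9) holds again. In both cases $a+a'>0$.

Let $m':=m(1+\lambda^{-1/4})$ and $\lambda':=m'/n$. Take $\mu$ supported on $n$ *high* and $n'$ *low* indices, with
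$$
n\sqrt{\lambda'}\,\mu_l=\begin{cases}t+\sigma a,&l\text{ high},\\ t-\sigma a',&l\text{ low},\end{cases}
$$
where $t$ is now chosen so that the entries of $\mu$ sum to one. Then $n\mu_l\to\sigma^2$ on the support, so $\mu$ is a probability vector for large $n$.

Draw a Poisson number $M$ of votes, with mean $m'$. The counts are independent. By the central limit theorem, a high count is below $t\sqrt{\lambda'}$ with probability $Q(a)+o(1)$. A low count is above this level with probability $Q(a')+o(1)$.

Suppose that at least $k$ events of each kind occur. Then either all these low indices are selected, or none of these high indices is. In both cases at least $k$ high indices are omitted, so
$$
\Delta(\Omega_{\rm vote})\ge\frac{k\,\sigma(a+a')}{n\sqrt{\lambda'}}. \tag{10}
$$
By (M), the probability of (10) with exactly $m$ votes is at least its probability with $M$ votes, minus $\Pr(M<m)\le e^{-n\sqrt\lambda/4}$.

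If $b>0$, take $k=\lfloor qn\rfloor$. Stirling's formula for the two binomial probabilities, together with (9), shows that (10) has probability at least $e^{-(b'+o(1))n}$. This eventually exceeds $\beta$, so $\liminf\sqrt\lambda\,\varepsilon_*\ge\sigma W(b')$. The function $W$ is finite and concave, hence continuous on $(0,\infty)$, and we let $b'\uparrow b$.

If $b=0$, take $k=\lfloor(q-\delta)n\rfloor$ for a small $\delta>0$. By the law of large numbers, (10) has probability tending to $1$. Let $\delta\downarrow0$. This completes (i).

**ERM.** Let $\theta$ minimize $H(\theta)+rH(-\theta)$, and put $a=z_0(\theta)$ and $a'=z_0(-\theta)$. The function $H$ is the maximum of two differentiable convex functions, so its subgradients are convex combinations of the derivatives of the active ones. Optimality therefore gives $\omega,\omega'\in[0,1]$ such that
$$
q:=\omega+(1-\omega)Q(a),\qquad q':=\omega'+(1-\omega')Q(a')
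$$
satisfy $q=rq'$, and
$$
H(\theta)=\theta q+(1-\omega)aQ(a),\qquad H(-\theta)=-\theta q'+(1-\omega')a'Q(a'). \tag{11}
$$

Split a set $\Omega_0$ of $n$ indices into $A_1,A_2$, with $|A_1|=\lfloor\omega n\rfloor$. Split another $n'$ indices into $B_1,B_2$, with $|B_1|=\lfloor\omega'n'\rfloor$. Fix $\eta>0$. Choose $\mu$ supported on these groups so that $y$ takes the values
$$
t-\eta\ \text{ on }A_1,\qquad t+\sigma a\ \text{ on }A_2,\qquad t+\eta\ \text{ on }B_1,\qquad t-\sigma a'\ \text{ on }B_2,
$$
with $t$ again determined by normalization.

To generate a signal, draw $j\sim\mu$. If $j$ belongs to $A_1$ or $B_1$, let the spectrum be uniform on that group. Otherwise let it be $e_j$. The mean spectrum is then $\mu$.

If $A_1$ is non-empty, its entries have $\operatorname{Var}Y_l\le n/|A_1|^2\to0$, and likewise for $B_1$. On $A_2\cup B_2$, the variables $\xi_l$ converge in law to $\sigma Z$.

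Let $U:=\{l:Y_l>t\}$. Approximate the indicator of $(t,\infty)$ from above and below by Lipschitz functions, and apply (3) to their sums, with both signs. This shows that the fractions of the non-empty groups $A_1,A_2,B_1,B_2$ lying in $U$ converge in probability to $0$, $1-Q(a)$, $1$ and $Q(a')$, respectively. Hence $|U|/n\to1-q+rq'=1$ in probability.

One of $U$ and $\Omega_m$ contains the other, so they differ in $o_P(n)$ indices. The numbers $y_l-t$ are bounded above for all $l$, and bounded below on $U$. Consequently,
$$
\begin{aligned}
L&\ge\frac1n\sum_{l\in\Omega_0}(y_l-t)-\frac1n\sum_{l\in U}(y_l-t)-o_P(1)\\
&=\sigma\big[(1-\omega)aQ(a)+r(1-\omega')a'Q(a')\big]-\eta(\omega+r\omega')-o_P(1).
\end{aligned}
$$
By (11) and $q=rq'$, the first term equals $\sigma[H(\theta)+rH(-\theta)]=v_H(\rho)/\sqrt\rho$. Letting $\eta\downarrow0$ completes (ii). ∎

### 7.6 Proof of Theorem 4.3(iii)

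The upper bounds follow from Proposition 4.1. For the lower bound we may take $p=2n$. Indeed, a rule for larger $p$ can be run on Fourier coefficients padded with zeros, and any selected padding index can be replaced by an unselected original index without loss.

Let $\mu$ equal $(1+\varepsilon)/(2n)$ on a pattern $\Omega_0$, and $(1-\varepsilon)/(2n)$ elsewhere. On the event $E:=\{\Omega_{\rm vote}=\Omega_0^c\}$, the excess error is $\varepsilon$. The likelihood ratio with respect to uniform votes is
$$
(1-\varepsilon^2)^{m/2}\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{X},\qquad X:=N(\Omega_0^c)-\frac m2 .
$$
Under uniform votes, symmetry and (5) give $\Pr_0(E)=\binom{2n}n^{-1}\ge4^{-n}$ and
$$
\mathbb E_0[X\mid E]=\mathbb E_0\max_\Omega N(\Omega)-m/2\le\sqrt{mn/2}.
$$
By Jensen's inequality,
$$
\log\Pr(E)\ge-n\log4+\frac m2\log(1-\varepsilon^2)-\sqrt{\frac{mn}2}\,\log\frac{1+\varepsilon}{1-\varepsilon}.
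$$
Put $u=\log(1/\beta)$ and $\varepsilon=(1-\delta)\sqrt{2u/m}$ with $\delta\in(0,1)$ fixed. The right-hand side is $-((1-\delta)^2+o(1))u$, so eventually $\Pr(E)>\beta$. Theorem 4.2 gives $\varepsilon_*\ge\varepsilon$, and we let $\delta\downarrow0$. ∎

### 7.7 Proof of Theorem 4.4

Write $G=G_0$. By the definition of $\theta_0$, we have $G(\theta_0)=\theta_0$, and $H(\theta)=G(\theta)$ exactly when $\theta\le\theta_0$.

For $\rho\in(0,1)$, the infimum defining $v_G(\rho)$ has a unique minimizer $\theta_\rho$. It solves $\rho G'(\theta)=(1-\rho)G'(-\theta)$, and is strictly decreasing in $\rho$. The infimum defining $v_H(\rho)$ is also attained, and $H\ge G$. Therefore $v_H\ge v_G$, and
$$
v_H(\rho)=v_G(\rho)\iff|\theta_\rho|\le\theta_0\iff\rho\in[\alpha_0,1-\alpha_0]. \tag{12}
$$

We next locate the suprema. Both $v_G$ and $v_H$ are concave and symmetric about $1/2$. Their ratios to $\sqrt\rho$ are thus non-increasing on $[1/2,1]$.

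To treat $[\alpha_0,1/2]$, we need the inequality $\theta_0<2G(-\theta_0)$. Normal tables give $Q(0.58)/\phi(0.58)>0.83>Q(0.6)/\phi(0.6)$, so $z_0(0.24)\in(0.58,0.6)$. Hence $G(0.24)\le0.84\,Q(0.58)<0.24$, which means $\theta_0<0.24$. It follows that $G(-\theta_0)\ge0.76\,Q(1)>0.12$, as needed.

For $\rho\in[\alpha_0,1/2]$ we have $0\le\theta_\rho\le\theta_0$, and so
$$
0\le v_G'(\rho)=G(\theta_\rho)-G(-\theta_\rho)\le\theta_0-G(-\theta_0)<G(-\theta_0)\le v_G(\rho).
$$
Since $2\rho\le1$, the derivative of $v_G(\rho)/\sqrt\rho$ is negative on $[\alpha_0,1/2]$.

If $\alpha\ge\alpha_0$, both suprema are therefore attained at $\rho=\alpha$, and (12) gives the claim. Now let $\alpha<\alpha_0$. Taking $\theta=\rho^{-1/4}$ shows that $v_G(\rho)/\sqrt\rho\to0$ as $\rho\to0$. The supremum defining $c_*(\alpha,0)$ is thus attained at some $\rho\in(0,\alpha_0)$. At that point $v_H(\rho)>v_G(\rho)$ by (12). ∎

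### 7.8 Proof of Corollary 4.5

The upper bound follows from Proposition 4.1 and $\Delta\le1$.

Put $d:=n+\log(1/\beta)$. We claim that there is $C\ge1$ such that $\varepsilon_*\ge C^{-1}\sqrt{d/m}$ whenever $n\le p/2$, $\beta\le1/2$, $d\ge C$ and $m\ge Cd$. Otherwise some sequence would have $d\to\infty$, $m/d\to\infty$ and $\varepsilon_*\sqrt{m/d}\to0$. A subsequence falls under Theorem 4.3(i) or (iii). This is a contradiction, since $c_*(\alpha,b)\ge c_*(1/2,0)>0$ for $\alpha\le1/2$.

Take $\beta_0=e^{-C}$, so that $d\ge C$ always holds. For $m<Cd$, apply the claim at sample size $\lceil Cd\rceil$ and use (M). ∎
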